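\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}

\title{When Are Optimal Couplings $Y$-Diagonal?\\ The Gap between Conditional and Joint Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional generative models often replace the conditional Wasserstein distance by the Wasserstein distance of the joint measures, possibly with a weight $\beta$ on the observation. The two agree for an independent observation. We ask whether they can agree, or almost agree, for an informative one. For positive likelihoods, we determine exactly those observation laws for which equality forces both distances to coincide with the distance that ignores the observation. For the quadratic cost, a connected support suffices in dimension two but not in dimension three. Our main result is quantitative. For a log-concave latent variable in $\R^d$, an observation with Poincar\'e constant $C_P$ and arbitrary posteriors, the gap between the squared distances is at least of order $J^2/(J+\beta C_Pd^2)$, where $J$ is the gap at $\beta=0$. This is optimal in all four parameters up to a universal factor. The bound extends to inverse problems with Gaussian noise. For a uniform latent variable, we find the optimal bound for every observation law.
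\end{abstract}

\section{Introduction}
Many methods for posterior sampling compare two joint measures $P_{Y,X}$ and $P_{Y,Z}$ that share the law of the observation $Y$. Chemseddine, Hagemann and Wald \cite{CHW} showed that the expected Wasserstein distance of the posteriors is a transport distance $W_{p,Y}$ between these measures, in which couplings may not move $Y$. In computations this constraint is dropped or replaced by a penalty. One always has
\begin{equation}\label{eq:chain}
W_p(P_X,P_Z)\le W_p(P_{Y,X},P_{Y,Z})\le W_{p,Y}(P_{Y,X},P_{Y,Z}).
\end{equation}
By \cite[Section 6]{CHW}, all three terms coincide if $X$ and $Z$ are each independent of $Y$. That section also reports an MNIST experiment in which the unconstrained optimal plan does not move $Y$. The conclusion of \cite{CHW} leaves open the problem of finding necessary and sufficient conditions for this behavior.

In the independent case the plan never uses the observation. This suggests the following question.
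\begin{quote}
\emph{Can an optimal plan use the observation without moving it? If not, how far does it have to move it?}
\end{quote}
The answer to the first part is usually no: equality on the right of \eqref{eq:chain} forces equality on the left. For positive likelihoods, the exceptions are governed by the support of $P_Y$. They include disconnected sets, but also certain fractal arcs.

For the second part, let $W_{2,\beta}$ be the transport distance for the cost $\|x-z\|^2+\beta\|y-y'\|^2$ and put
\[
J=W_{2,Y}^2(P_{Y,X},P_{Y,Z})-W_2^2(P_X,P_Z).
\]
Suppose that $Z\in\R^d$ has a log-concave density and is independent of $Y$, as is common in conditional flows. Then $J=0$ exactly when $X$ is independent of $Y$. If $P_Y$ has Poincar\'e constant $C_P$, we prove that
\[
\frac{J^2}{3J+135(d+2)^2C_P\beta}\le W_{2,Y}^2(P_{Y,X},P_{Y,Z})-W_{2,\beta}^2(P_{Y,X},P_{Y,Z})\le J
\]
for all $\beta>0$. The only assumption on $X$ is a finite second moment. The posteriors may be singular and may depend on $y$ discontinuously, and the dimension of $Y$ does not appear.

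\paragraph{Contributions}
\begin{itemize}
\item We characterize the observation laws for which, given a positive likelihood, $W_p=W_{p,Y}$ is equivalent to equality throughout \eqref{eq:chain} (Theorem~\ref{thm:rigid}). For these laws and likelihoods, this settles the problem from \cite{CHW}.
\item We prove the inequality above and a lower bound for the movement of $Y$ in every optimal plan. Both extend to the comparison of a noisy inverse problem with an arbitrary generator (Theorem~\ref{thm:gap}).
\item We show that the dependence on $J$, $\beta$, $C_P$ and $d$ is optimal, and that log-concavity cannot be dropped (Section~\ref{sec:sharp}).
\item For a uniform latent variable and any $P_Y$, we determine the smallest possible gap as a function of $J$, up to constant factors in the argument (Theorem~\ref{thm:mod}).
\end{itemize}

\paragraph{Related work}
The independent case also appears in \cite[Proposition 14]{Kim}. Convergence of weighted optimal plans to triangular ones goes back to \cite{CGS}, and \cite{Bonnotte} describes this limit for smooth densities on the torus. Conditional versions are proved and used in \cite{CHSW,HHT,KMS}, and \cite{Baptista} gives a rate for Gaussian measures. These works show that the relaxation becomes accurate as $\beta\to\infty$. We are not aware of an earlier lower bound at fixed $\beta$ for general posteriors.

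Our qualitative argument is related to work on the uniqueness of Kantorovich potentials on connected supports \cite{SHM}. The exceptional sets come from Whitney's example \cite{Whitney} and the Morse--Sard theorem \cite{Norton,Bates}, and the facts about them in Proposition~\ref{prop:sets} are classical. The quantitative argument uses McCann's Jacobian estimate \cite{McCann} along the generalized geodesics of \cite{AGS}, Strassen's theorem \cite{Strassen}, and the comparison of $W_2$ with a negative Sobolev norm \cite{Peyre}. Our extremal example uses the link between Gumbel noise and entropic transport known from matching models \cite{GS}.

\section{Background}
Let $Y\in\R^n$ and $X,Z\in\R^d$ have finite $p$-th moments, and let $A$ be the support of $P_Y$. A coupling of $P_{Y,X}$ and $P_{Y,Z}$ is \emph{diagonal} if its two $Y$-components agree almost surely. We regard it as the law of a triple $(Y,X,Z)$. The minimum of $\E\|X-Z\|^p$ over diagonal couplings is denoted by $W_{p,Y}^p$. It is attained, it satisfies
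\begin{equation}\label{eq:cond}
W_{p,Y}^p=\E_{y\sim P_Y}\big[W_p^p(P_{X|Y=y},P_{Z|Y=y})\big],
\end{equation}
and a minimizer couples almost all pairs of conditional laws optimally, see \cite[Section 4]{CHW} and \cite[Section 3]{CHSW}. Distances without arguments always refer to the pair $P_{Y,X},P_{Y,Z}$, and we write $W_{p,0}=W_p(P_X,P_Z)$. We enlarge probability spaces and glue couplings without further comment.

For a cost $c(w,w')=\|w-w'\|^p$, a set $S$ of pairs is cyclically monotone if and only if there is a real function $u$ on its second projection such that
\begin{equation}\label{eq:pot}
u(w'')-u(w')\le c(w,w'')-c(w,w')
\end{equation}
for all $(w,w')\in S$ and all $w''$ in this projection. The support of an optimal plan is cyclically monotone, and a plan concentrated on a cyclically monotone set is optimal \cite[Theorem 5.10]{Villani}.

For $p=2$ we define the \emph{gap} $D_\beta=W_{2,Y}^2-W_{2,\beta}^2$, so that $0\le D_\beta\le D_0=J$. Let $M_Y$ be the maximum of $\E\langle X,Z\rangle$ over diagonal couplings, and $M_0$ its maximum over all couplings of $P_X$ and $P_Z$. Expanding squares gives
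\begin{equation}\label{eq:cov}
J=2(M_0-M_Y),\qquad D_\beta=\max\E\big[2\langle X,Z'\rangle-\beta\|Y-Y'\|^2\big]-2M_Y,
\end{equation}
where the maximum runs over all couplings of $(Y,X)$ with $(Y',Z')\sim P_{Y,Z}$.

We write $V\preceq P_Z$ if $\E\phi(V)\le\E\phi(Z)$ for all convex $\phi$. By Strassen's theorem \cite{Strassen}, there is then a Markov kernel that turns $V$ into some $V'\sim P_Z$ with $\E[V'|V]=V$. Finally, a measure $m$ satisfies the Poincar\'e inequality with constant $C_P$ if $\operatorname{Var}_m(h)\le C_P\int|\nabla h|^2\d m$ for all bounded Lipschitz $h$. Here $|\nabla h|(y)=\limsup_{y'\to y}|h(y')-h(y)|/\|y'-y\|$.

\section{A Gaussian Example}\label{sec:ex}
Let $Y,\xi,Z$ be independent standard normal variables in $\R$, and let $X=aY+\sigma\xi$ with $\sigma\ge0$. Then $M_Y=\sigma$. In any coupling, the cross-covariance of $(Y,\xi)$ and $(Y',Z')$ has operator norm at most one, and every orthogonal matrix occurs. Hence the maximum of $\E[\beta YY'+XZ']$ is the nuclear norm of $\left(\begin{smallmatrix}\beta&0\\a&\sigma\end{smallmatrix}\right)$, and \eqref{eq:cov} yields
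\[
D_\beta=2\Big(\sqrt{(\beta+\sigma)^2+a^2}-\beta-\sigma\Big).
\]
So a diagonal plan is optimal only for $a=0$, whatever the weight. For $\sigma=0$ we have $J=2|a|$ and
\[
D_\beta=\frac{J^2}{2\beta+\sqrt{4\beta^2+J^2}}.
\]
Thus no general lower bound can be of larger order than $J^2/(J+\beta)$.

Some assumption on the likelihood is also needed. Take instead $X=aY$ and $Z=-aY$ with $0<a\le1$. Since $\langle(y,ay),(y',-ay')\rangle=(1-a^2)yy'$, the diagonal plan is optimal. Therefore $W_2=W_{2,Y}=2a$, although $W_{2,0}=0$.

\section{Equality of the Distances}
We say that $(Y,Z)$ has a \emph{positive likelihood} if $P_Y\otimes P_Z\ll P_{Y,Z}$. This holds if $Z$ is independent of $Y$. It also holds if $Y=f(Z)+\xi$ with independent noise of everywhere positive density, for any prior and any forward map. The distances are symmetric, so here and below the assumptions may be placed on $(Y,X)$ instead.

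\begin{definition}
Let $s>1$. A set $A\subset\R^n$ is \emph{$s$-connected} if every $h:A\to\R$ with $|h(y)-h(y')|\le\|y-y'\|^s$ for all $y,y'\in A$ is constant.
\end{definition}

\begin{theorem}\label{thm:rigid}
Fix $P_Y$, $d\ge1$ and $1<p<\infty$, and put $s=\min\{p,2\}$. The following are equivalent.
\begin{itemize}
\item[(i)] The support $A$ of $P_Y$ is $s$-connected.
\item[(ii)] Whenever $(Y,Z)$ has a positive likelihood, and $X,Z$ are bounded in case $p>2$, we have
\[
W_p=W_{p,Y}\quad\Longleftrightarrow\quad W_{p,0}=W_{p,Y}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). By \eqref{eq:chain}, only the implication from left to right needs a proof. Let $W_p=W_{p,Y}$, and let $S$ be the support of an optimal triple $(Y,X,Z)$. This triple is also optimal for $W_p$, so \eqref{eq:pot} gives a function $u$ with
\begin{equation}\label{eq:u}
u(y',z')-u(y,z)\le\|(y',z')-(y,x)\|^p-\|z-x\|^p
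\end{equation}
for all $(y,x,z),(y',x',z')\in S$. Put $A_z=\{y:(y,x,z)\in S\text{ for some }x\}\subset A$. By positivity of the likelihood and Fubini's theorem, $P_Y(A_z)=1$ for all $z$ in a set $B$ of full $P_Z$-measure. In particular, these sets $A_z$ are dense in $A$.

Take $z'=z\in B$ in \eqref{eq:u}, and write $r=\|z-x\|$ and $\delta=\|y-y'\|$. The right-hand side is $(r^2+\delta^2)^{p/2}-r^p$. For $p\le2$ it is at most $\delta^p$. For $p>2$ and $\delta\le1$ it is at most $C\delta^2$, because $r$ is bounded. Exchanging $y$ and $y'$, we see that $\arctan u(\cdot,z)$ is H\"older continuous of order $s$ on $A_z$. It extends to $A$ with the same property, so $u(\cdot,z)$ equals a constant $U(z)$ on $A_z$.

Now let $(y,x,z)\in S$ and $z,z'\in B$. Letting $y'\to y$ within $A_{z'}$ in \eqref{eq:u}, we obtain
\begin{equation}\label{eq:U}
U(z')-U(z)\le\|z'-x\|^p-\|z-x\|^p.
\end{equation}
Thus the law of $(X,Z)$ is concentrated on a cyclically monotone set, and $W_{p,Y}=W_{p,0}$.

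Conversely, suppose that $h$ violates (i). For $i,j\in\{0,1\}$ and $0<\varepsilon<1$, put $z_j=j\varepsilon e_1$. Put $x_i=i\varepsilon e_1$ if $p\le2$ and $x_i=(1+i\varepsilon)e_1$ if $p>2$. There are numbers $a_i,b_j$ such that
\[
\|x_i-z_j\|^p=a_i+b_j+\eta 1_{i\ne j},
\]
where $\eta=\varepsilon^p$ in the first case and $\eta=\frac12((1+\varepsilon)^p+(1-\varepsilon)^p)-1>0$ in the second. After adding a constant to $h$ and choosing $\varepsilon$ small, $h$ takes values above $\eta$ and below $-\eta$. Truncate it at $\pm\eta$. Then both sets $A_\pm=\{h=\pm\eta\}$ have positive measure, and
\begin{equation}\label{eq:two}
\|(y,x_i)-(y',z_j)\|^p\ge a_i+b_j+ih(y)-jh(y').
\end{equation}
For $i\neq j$ this follows from $|h|\le\eta$. For $i=j$ the left-hand side is at least $a_i+b_i+\|y-y'\|^s$.

Let $j$ be a fair coin independent of $Y$. Define $i$ by changing $j=0$ to $1$ with probability $P_Y(A_-)$ when $Y\in A_+$, and changing $j=1$ to $0$ with probability $P_Y(A_+)$ when $Y\in A_-$. In all other cases let $i=j$. Then $i$ is also a fair coin. Put $X=x_i$ and $Z=z_j$. This diagonal coupling attains equality in \eqref{eq:two}, and the expectation of the right-hand side of \eqref{eq:two} is the same for all couplings. Hence
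\[
W_p^p=W_{p,Y}^p=\E[a_i+b_j]+\eta P(i\ne j)>\E[a_i+b_j]=W_{p,0}^p.\qedhere
\]
\end{proof}

\begin{corollary}
Let $A$ be $s$-connected, let $X,Z$ be as in Theorem~\ref{thm:rigid}(ii), and let $P_Z$ have a density. Denote by $T$ the optimal map from $P_Z$ to $P_X$. Then $W_p=W_{p,Y}$ if and only if $T_\sharp P_{Z|Y=y}=P_{X|Y=y}$ for almost every $y$. If $Z$ is independent of $Y$, this holds if and only if $X$ is independent of $Y$.
\end{corollary}

\begin{proof}
The only optimal coupling of $P_Z$ and $P_X$ is given by $T$ \cite[Theorem 6.2.4]{AGS}. So $W_{p,Y}=W_{p,0}$ holds exactly when $(Y,T(Z))\sim P_{Y,X}$.
\end{proof}

We call $\Phi:[0,1]\to\R^n$ a \emph{$q$-snowflake} if $\|\Phi(t)-\Phi(t')\|$ lies between two positive multiples of $|t-t'|^{1/q}$. Such curves exist whenever $1\le q<n$ \cite{Assouad}. The next proposition is proved in Appendix~\ref{app:sets}.

\begin{proposition}\label{prop:sets}
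Let $1<s\le2$. The closure of a set in which any two points are joined by a rectifiable curve is $s$-connected. All closed connected subsets of $\R^n$ are $s$-connected if and only if $n\le s$.
\end{proposition}

For $p=2$, a connected support is therefore enough for Theorem~\ref{thm:rigid}(ii) when $n\le2$, but not when $n\geq3$.

\begin{remark}
A finite set with at least two points is not $s$-connected. Hence there is no conflict with the diagonal plan found for $100$ MNIST samples in \cite{CHW}. Such a plan does not indicate that the underlying measures are coupled diagonally.
\end{remark}

For $p=1$, the construction in the second half of the proof applies to every nonconstant $Y$. It may leave the two measures equal on a large set. If we exclude this, the conclusion returns. The proof is given in Appendix~\ref{app:one}.

\begin{proposition}\label{prop:one}
Let $P_Y$ be equivalent to Lebesgue measure on a connected open set. Assume that $P_Y\otimes P_Z\ll|P_{Y,X}-P_{Y,Z}|$. Then $W_1=W_{1,Y}$ if and only if $W_{1,0}=W_{1,Y}$.
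\end{proposition}

\section{Size of the Gap}
From now on $p=2$. We assume the following about $(Y,Z)$.
\begin{itemize}
\item[(A1)] $P_Z$ has a log-concave density $\lambda$ on $\R^d$.
\item[(A2)] Almost every $P_{Y|Z=z}$ satisfies the Poincar\'e inequality with constant $C_P$.
\item[(A3)] $P_{Y,Z}$ has a density $\ell$ with respect to $Q=P_Y\otimes P_Z$. It satisfies $0<\ell^-(y)\le\ell(y,z)\le\ell^+(y)$ for functions $\ell^\pm$ with $H=\|\ell^+/\ell^-\|_{L^2(P_Y)}<\infty$.
\end{itemize}
If $Z$ is independent of $Y$, then $H=1$ and (A2) is a condition on $P_Y$. If $Y=f(Z)+\xi$ with $f$ bounded on the support of $P_Z$ and independent noise $\xi\sim\mathcal N(0,\sigma^2I)$, then (A2) holds with $C_P=\sigma^2$. Also (A3) holds, since $\ell(y,z)/\ell(y,z')\le e^{C(1+\|y\|)}$. In this second case $Z$ is the unknown of the inverse problem, and $X$ may be the output of any conditional generator.

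\begin{theorem}\label{thm:gap}
Assume (A1)--(A3) and put $\Lambda=135(d+2)^2HC_P$. For every $X$ with finite second moment and every $\beta>0$,
\begin{equation}\label{eq:gap}
W_{2,Y}^2-W_{2,\beta}^2\ge\frac{J^2}{3J+\Lambda\beta}.
\end{equation}
Moreover, every optimal coupling $(Y,X,Y',Z')$ for $W_{2,\beta}$ satisfies
\begin{equation}\label{eq:move}
\E\|X-Z'\|^2-W_{2,0}^2\le\beta\sqrt{\Lambda\,\E\|Y-Y'\|^2}.
\end{equation}
\end{theorem}

We want to perturb the optimal diagonal plan towards the optimal plan between $P_X$ and $P_Z$. Mixing the two with a small weight $\theta$ saves $\theta J$. However, the second plan may reveal $Y$ completely, and restoring the joint law can then cost much more than $\theta^2$. The following lemma shows that a fraction $1/(d+2)$ of the saving is available while revealing only a bounded amount of information.

\begin{lemma}\label{lem:V}
Assume (A1) and (A3), and let $t=1/(d+2)$. There is a random vector $V$, defined jointly with $(Y,X)$, such that
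\begin{itemize}
\item[(i)] $V\preceq P_Z$,
\item[(ii)] $\E\langle X,V\rangle=(1-t)M_Y+tM_0$,
\item[(iii)] $P_{Y,V}$ has a density $r$ with respect to $Q$, and $\int r^2/\ell^-\d Q\le e^2H$.
\end{itemize}
If $Z$ is independent of $Y$ and uniform on a convex body, we can also achieve $r\le e$.
\end{lemma}

\begin{proof}
First suppose that every $P_{X|Y=y}$ has a Lebesgue density $\nu_y$. Let $(Y,X,Z)$ be an optimal triple. By Brenier's theorem, given $Y=y$ we have $Z=\nabla\varphi_y(X)$ with $\varphi_y$ convex. Let $\nabla\varphi$ be the Brenier map from $P_X$ to $P_Z$, and set
\[
\tilde Z=\nabla\varphi(X),\qquad V=(1-t)Z+t\tilde Z.
\]
Both $Z$ and $\tilde Z$ have law $P_Z$, which gives (i). Property (ii) holds by construction.

Fix $y$ outside a null set. Then $V=\nabla\psi(X)$ for the convex function $\psi=(1-t)\varphi_y+t\varphi$. The Monge--Amp\`ere equation \cite[Theorem 4.4]{McCann} states that, with Alexandrov Hessians,
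\[
\nu_y(X)=\ell(y,Z)\lambda(Z)\det\nabla^2\varphi_y(X)
\]
almost surely. Since $\nabla^2\varphi$ is positive semidefinite, we get
\[
\det\nabla^2\psi(X)\ge(1-t)^d\det\nabla^2\varphi_y(X)>0.
\]
The map $\nabla\psi$ is injective on the set where $\nabla^2\psi$ is positive definite, because $\psi$ is affine between two points with the same gradient. By the change of variables formula \cite[Lemma 5.5.3]{AGS}, $P_{V|Y=y}$ has a Lebesgue density $\rho_y$ with
\[
\rho_y(V)=\frac{\nu_y(X)}{\det\nabla^2\psi(X)}\le(1-t)^{-d}\ell^+(y)\lambda(Z).
\]
Log-concavity gives $\lambda(V)\ge\lambda(Z)^{1-t}\lambda(\tilde Z)^t>0$. So $r(y,v)=\rho_y(v)/\lambda(v)$ is the required density. As $(1-t)^{-d}\le e$, it satisfies
\begin{equation}\label{eq:r}
r(Y,V)\le e\,\ell^+(Y)\big(\|\lambda\|_\infty/\lambda(\tilde Z)\big)^t.
\end{equation}
In the independent uniform case we may take $\ell^+=1$, and this reads $r\le e$.

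Next, integrate $\lambda(z)^{1-2t}\lambda(z_0)^{2t}\le\lambda((1-2t)z+2tz_0)$ over $z$ and take the supremum over $z_0$. This yields
\[
\E\big(\|\lambda\|_\infty/\lambda(\tilde Z)\big)^{2t}\le(1-2t)^{-d}=(1+2/d)^d\le e^2.
\]
By \eqref{eq:r} and the Cauchy--Schwarz inequality, $\int r^2/\ell^-\d Q=\E[r(Y,V)/\ell^-(Y)]\le e^2H$.

For general $X$, apply this to $X+\varepsilon\xi$ with an independent standard Gaussian $\xi$, and call the result $V_\varepsilon$. The values $M_Y$ and $M_0$ change by $O(\varepsilon)$. By (i), the fourth moments of $V_\varepsilon$ are bounded. Hence the laws of $(Y,X,V_\varepsilon)$ converge in $W_2$ along a sequence $\varepsilon\to0$. Property (ii) passes to the limit, and so does (i), for which Lipschitz convex test functions suffice. The densities $r_\varepsilon$ are bounded in $L^2(Q/\ell^-)$. Since $\ell^-\le1$, a weak limit point in this space is the density of $P_{Y,V}$. This proves (iii) and preserves the bound $r\le e$.
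\end{proof}

The second ingredient is a variant of the estimate in \cite{Peyre}. We include a proof in Appendix~\ref{app:P}.

\begin{lemma}\label{lem:P}
Let $m$ and $(1+g)m$ be probability measures with finite second moments, where $g\ge-\theta$ and $0<\theta<1$. If $m$ satisfies the Poincar\'e inequality with constant $C_P$, then
\[
W_2^2\big((1+g)m,m\big)\le\frac{C_P}{1-\theta}\int g^2\d m.
\]
\end{lemma}

\begin{proposition}\label{prop:comp}
Assume (A1)--(A3) and let $0<\theta<1$. There is a coupling of $(Y,X)$ with $(\hat Y,\hat Z)\sim P_{Y,Z}$ such that
\begin{equation}\label{eq:comp}
\E\|X-\hat Z\|^2=W_{2,Y}^2-\frac{\theta J}{2(d+2)},\qquad
\E\|Y-\hat Y\|^2\le\frac{\theta^2}{1-\theta}(e^2+1)HC_P.
\end{equation}
\end{proposition}

\begin{proof}
Take an optimal triple $(Y,X,Z)$ and $V$ from Lemma~\ref{lem:V}. Let $V_1$ equal $V$ or $Z$ according to an independent fair coin. Then $V_1\preceq P_Z$, and $P_{Y,V_1}$ has $Q$-density $r_1=(r+\ell)/2$. The density of $V_1$ with respect to $P_Z$ is $\bar r_1=\int r_1(y,\cdot)\d P_Y(y)\ge1/2$.

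Apply Strassen's kernel to $V_1$, using fresh randomness, to obtain $V_2\sim P_Z$. Then $\E\langle X,V_2\rangle=\E\langle X,V_1\rangle$. The $Q$-density $r_2$ of $P_{Y,V_2}$ is given by
\begin{equation}\label{eq:r2}
r_2(y,V_2)=\E\big[r_1(y,V_1)/\bar r_1(V_1)\,\big|\,V_2\big].
\end{equation}
Jensen's inequality yields
\begin{equation}\label{eq:chi}
\int\frac{r_2^2}{\ell}\d Q\le\int\frac{r_2^2}{\ell^-}\d Q\le\int\frac{r_1^2}{\bar r_1\ell^-}\d Q\le\int\frac{r^2+\ell^2}{\ell^-}\d Q\le(e^2+1)H,
\end{equation}
where we used $\int\ell^2/\ell^-\d Q\le\int\ell^+/\ell^-\d P_Y\le H$.

With another independent coin, let $\hat Z=V_2$ with probability $\theta$ and $\hat Z=Z$ otherwise. Then $\hat Z\sim P_Z$ and $\E\langle X,\hat Z\rangle=M_Y+\frac{\theta t}{2}(M_0-M_Y)$, which is the first claim. Furthermore,
\begin{equation}\label{eq:g}
P_{Y|\hat Z=z}=(1+g_z)P_{Y|Z=z},\qquad g_z=\theta\Big(\frac{r_2(\cdot,z)}{\ell(\cdot,z)}-1\Big)\ge-\theta.
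\end{equation}
Now use \eqref{eq:cond} with the two coordinates exchanged. It provides $\hat Y$ with $(\hat Y,\hat Z)\sim P_{Y,Z}$ and
\begin{equation}\label{eq:repair}
\E\|Y-\hat Y\|^2=\int W_2^2(P_{Y|\hat Z=z},P_{Y|Z=z})\d P_Z(z).
\end{equation}
Since $\int g_z^2\d P_{Y|Z=z}\le\theta^2\int r_2(y,z)^2/\ell(y,z)\d P_Y(y)$, the second claim follows from Lemma~\ref{lem:P} and \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
First we show \eqref{eq:move}. Put $c=\E\|X-Z'\|^2$ and $L=(\E\|Y-Y'\|^2)^{1/2}$. We apply Proposition~\ref{prop:comp} to the pair $(Y',X)$. Its squared conditional distance to $P_{Y,Z}$ is at most $c$, because $(Y',X,Z')$ is a diagonal coupling. We obtain $(\hat Y,\hat Z)\sim P_{Y,Z}$ with
\[
\E\|X-\hat Z\|^2\le c-\frac{\theta(c-W_{2,0}^2)}{2(d+2)},\qquad
\E\|Y'-\hat Y\|^2\le\delta_\theta^2:=\frac{\theta^2}{1-\theta}(e^2+1)HC_P.
\]
The coupling $(Y,X,\hat Y,\hat Z)$ is admissible for $W_{2,\beta}$. Optimality and the triangle inequality give
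\[
\frac{\theta(c-W_{2,0}^2)}{2(d+2)}\le\beta\big((L+\delta_\theta)^2-L^2\big).
\]
Divide by $\theta$ and let $\theta\to0$. Since $16(e^2+1)\le135$, this proves \eqref{eq:move}.

Now we integrate over the weight. The function $G(b)=W_{2,b}^2-W_{2,0}^2$ is an infimum of nondecreasing affine functions, and $0\le G\le J$. Where it is differentiable, $G'(b)$ equals $\E\|Y-Y'\|^2$ for any optimal coupling with weight $b$. Thus \eqref{eq:move} reads
\[
0\le G(b)-bG'(b)\le b\sqrt{\Lambda G'(b)}.
\]
Squaring gives $G^2\le(\Lambda b^2+2bG)G'$. If $G(\beta)=0$, then $D_\beta=J$ and \eqref{eq:gap} holds. Otherwise
\[
\frac1{G(\beta)}-\frac1J\ge\int_\beta^\infty\frac{G'(b)}{G(b)^2}\d b\ge\int_\beta^\infty\frac{\d b}{(\Lambda+2J/\beta)b^2}=\frac1{\Lambda\beta+2J}.
\]
Solving for $D_\beta=J-G(\beta)$ gives \eqref{eq:gap}.
\end{proof}

It is shown in \cite[Section 6]{CHW} that the movement of $Y$ tends to zero as $\beta\to\infty$. We can now bound how fast this happens.

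\begin{corollary}
Under (A1)--(A3), any optimal couplings $(Y,X,Y_\beta,Z_\beta)$ for $W_{2,\beta}$ satisfy
\[
\liminf_{\beta\to\infty}\beta^2\,\E\|Y-Y_\beta\|^2\ge J^2/\Lambda.
\]
\end{corollary}

\begin{proof}
The couplings are tight and $\E\|Y-Y_\beta\|^2\le J/\beta$, so every weak limit point is diagonal. By lower semicontinuity, $\liminf\E\|X-Z_\beta\|^2\ge W_{2,Y}^2$. Now apply \eqref{eq:move}.
\end{proof}

\section{Sharpness}\label{sec:sharp}
Taking $d$ independent copies of the example in Section~\ref{sec:ex} only shows that $\Lambda$ must grow linearly in $d$. To see that $d^2$ is the right order, we use observations with independent standard Gumbel coordinates.

The Gumbel distribution function $F(y)=\exp(-e^{-y})$ satisfies $F'=-F\log F\ge(\log2)\min\{F,1-F\}$. By Cheeger's inequality and tensorization, see \cite{BH}, such observations satisfy the Poincar\'e inequality with constant $4/(\log2)^2<9$ in every dimension. We also use the Gumbel-max formula: for real numbers $w_k$, the index maximizing $Y_k+w_k$ equals $j$ with probability $e^{w_j}/\sum_ke^{w_k}$.

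\begin{proposition}\label{prop:sharp}
Let $d\ge1$ and $j,C>0$. There are $X,Y$ and a standard Gaussian $Z\in\R^d$ independent of $Y$ such that $P_Y$ satisfies the Poincar\'e inequality with constant $C$, $J=j$, and
\[
D_\beta\le\frac{16J^2}{J+Cd^2\beta}\qquad\text{for all }\beta>0.
\]
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_n$ enumerate the grid $N^{-1}\mathbb Z^d\cap[-N,N]^d$, and let $Y\in\R^n$ have independent Gumbel coordinates. Put
\[
u(y,z)=\min_k\big(\|z-x_k\|^2-2y_k\big).
\]
Let $I$ be the minimizing index at $(Y,Z)$ and set $X=x_I$. For any coupling of $(Y,X)$ with $(Y',Z')\sim P_{Y,Z}$,
\[
\|X-Z'\|^2+\beta\|Y-Y'\|^2\ge u(Y',Z')+2Y'_I+\beta(Y_I-Y'_I)^2\ge u(Y',Z')+2Y_I-\frac1\beta.
\]
The right-hand side has expectation $\E\|X-Z\|^2-1/\beta$. As this holds for all $\beta$, we conclude that $W_{2,Y}^2=\E\|X-Z\|^2$ and $D_\beta\le1/\beta$.

Given $Z=z$, the point $x_k$ is chosen with probability proportional to $e^{-\|z-x_k\|^2/2}$. Call this law $\pi_z$. By convergence of Riemann sums, $\pi_z\to\mathcal N(z,I_d)$ in $W_2$ as $N\to\infty$. Let $v$ be the second moment of $\pi_z$. Symmetry of the grid gives $\mathrm{KL}(\pi_z,\pi_0)\le\|z\|\sqrt v$, so the entropy inequality gives
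\[
v/4\le\|z\|\sqrt v+\log\int e^{\|x\|^2/4}\d\pi_0(x).
\]
Hence $v\le C_d(1+\|z\|^2)$ uniformly in $N$. By dominated convergence, the law of $(Z,X)$ tends in $W_2$ to that of $(Z,Z+\xi)$ with an independent standard Gaussian $\xi$. Therefore
\[
J\to d-d(\sqrt2-1)^2=2(\sqrt2-1)d.
\]
Fix $N$ so large that this example has $J=J_0\ge0.8d$.

Finally, replace $X$ by $aX$ and $Y$ by $bY$, where $a=j/J_0$ and $9b^2=C$. By \eqref{eq:cov}, the new pair has $J=j$ and
\[
D_\beta\le\frac{a^2}{b^2\beta}\le\frac{15J^2}{Cd^2\beta}.
\]
Together with $D_\beta\le J$, this proves the claim.
\end{proof}

Theorem~\ref{thm:rigid} holds for every $P_Z$ when $p=2$. In contrast, Theorem~\ref{thm:gap} fails without (A1), already in the plane. The example is given in Appendix~\ref{app:lc}.

\begin{proposition}\label{prop:lc}
For every $N\ge2$ there are $X,Z\in\R^2$ and $Y$, with $Z$ independent of $Y$ and $C_P\le9$, such that $J\ge0.3$ and $D_1\le e^2/N$.
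\end{proposition}

\section{General Observation Laws}
We now drop the Poincar\'e inequality. Let $Y$ be any nonconstant observation with finite second moment. Let $Z$ be independent of $Y$ and uniform on $[0,1]^d$, as in the MNIST experiment of \cite{CHW}. The best possible lower bound for the gap is
\[
\mathcal D(j)=\inf\big\{W_{2,Y}^2-W_2^2:\ X\text{ such that }J\ge j\big\}.
\]
It turns out to be determined by the cost of slightly reweighting $P_Y$. For $0\le\tau\le1$ and $j>0$, define
\begin{align*}
\omega(\tau)&=\sup\Big\{W_2^2\big((1+\tau g)P_Y,P_Y\big):\ |g|\le1,\ \int g\d P_Y=0\Big\},\\
\omega^*(j)&=\sup_{0\le\tau\le1}\big(\tau j-\omega(\tau)\big).
\end{align*}

\begin{theorem}\label{thm:mod}
For all $j>0$,
\[
\omega^*\Big(\frac{j}{6(d+2)}\Big)\le\mathcal D(j)\le\omega^*(6j).
\]
\end{theorem}

\begin{proof}
For the lower bound, let $0<\tau\le1$ and run the construction of Proposition~\ref{prop:comp} with $\theta=\tau/e$. Assumption (A2) was used only in its last sentence. Now $\ell=1$ and $r\le e$, so \eqref{eq:r2} gives $r_2\le e+1$ and \eqref{eq:g} gives $|g_z|\le\tau$. By \eqref{eq:repair} and the first part of \eqref{eq:comp},
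\[
D_1\ge\frac{\tau J}{2e(d+2)}-\omega(\tau).
\]
Since $2e<6$, the lower bound follows.

For the upper bound we use $X=\frac a2\phi(Y)e_1$, with $a>0$ and $\phi$ bounded. Let $k$ be the quantile function of $\phi(Y)$ and $\bar Y$ an independent copy of $Y$. Then \eqref{eq:cov} gives
\begin{equation}\label{eq:gini}
J=\frac a2\int_0^1k(v)(2v-1)\d v=\frac a4\E|\phi(Y)-\phi(\bar Y)|\ge\frac a4N_\phi,
\end{equation}
where $N_\phi=\min_c\E|\phi(Y)-c|$. Put $\tau_0=\sup\{\tau\in[0,1]:\omega(\tau)\le4j\tau\}$. Then $\omega^*(6j)\ge2j\tau_0$, so it suffices to show $\mathcal D(j)\le2j\tau_0$. If $\tau_0=1$, choose $\phi$ and $a$ with $J=j$ and use $D_1\le J$.

Otherwise let $\tau_0<\tau\le1$, so that $\omega(\tau)>4j\tau$. By Kantorovich duality, there are an admissible $g$ and bounded continuous $\phi,\chi$ with $\phi(y)-\chi(y')\le\|y-y'\|^2$ and
\[
\tau N_\phi\ge\tau\int\phi g\d P_Y>4j\tau+\int(\chi-\phi)\d P_Y.
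\]
As $\chi\ge\phi$, we have $a:=4j/N_\phi<1$, and \eqref{eq:gini} gives $J\ge j$. In \eqref{eq:cov} the variables $Y'$ and $Z'$ are independent, so $2M_Y=\E[aZ_1'\phi(Y')]$. Using $0\le aZ_1'\le1$, we get
\begin{align*}
D_1&=\max\E\big[aZ_1'(\phi(Y)-\phi(Y'))-\|Y-Y'\|^2\big]\\
&\le\E\big[aZ_1'(\chi-\phi)(Y')\big]=\frac a2\int(\chi-\phi)\d P_Y\le\frac a2\tau N_\phi=2j\tau.
\end{align*}
Letting $\tau\downarrow\tau_0$ finishes the proof.
\end{proof}

The next corollary interpolates between the quadratic bound of Theorem~\ref{thm:gap} and the exceptional supports of Theorem~\ref{thm:rigid}.

\begin{corollary}
Let $P_Y$ be the image of the uniform law on $[0,1]$ under a $q$-snowflake. If $1\le q<2$, then $\mathcal D(j)$ is of exact order $j^{2/(2-q)}$ as $j\to0$. If $q=2$, then $\mathcal D(j)=0$ for small $j$.
\end{corollary}

\begin{proof}
Up to constant factors, we may compute $\omega$ on $[0,1]$ with the cost $|t-t'|^{2/q}$. The distribution function $F$ of the density $1+\tau g$ transports it to the uniform law, and $|F(t)-t|\le\tau$. So the cost is at most $\tau^{2/q}$. If $g=\pm1$ on the two halves of the interval, the $W_1$ distance is $\tau/4$, and by Jensen's inequality the cost is at least $(\tau/4)^{2/q}$. Thus $\omega(\tau)$ is of exact order $\tau^{2/q}$, and the claim follows from Theorem~\ref{thm:mod}.
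\end{proof}

\section{Conclusions}
For positive likelihoods and observation laws with $2$-connected support, a quadratic optimal plan is diagonal only if the observation plays no role in the transport. Under (A1)--(A3), the gap to the conditional distance has an explicit lower bound for all posteriors and all weights. For an independent latent variable this bound has the optimal order.

Some cases remain open. Our characterization does not cover pairs in which both likelihoods are singular, and our quantitative results need $p=2$. Moreover, the extremal observations in Proposition~\ref{prop:sharp} have exponential tails. For Gaussian $P_Y$ we only know that the optimal order of $\Lambda$ lies between $d$ and $d^2$.

\appendix
\section{Proof of Proposition~\ref{prop:sets}}\label{app:sets}
\begin{proof}
Let $|h(y)-h(y')|\le\|y-y'\|^s$ on $A$. Cutting a curve of length $L$ into $N$ equal pieces shows that the values of $h$ at its ends differ by at most $N(L/N)^s$, which tends to zero. Together with continuity, this proves the first claim and the case $n=1$. If $n>s$, a small multiple of $\Phi^{-1}$ shows that the image of an $s$-snowflake $\Phi$ is not $s$-connected.

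It remains to treat $n=s=2$, where we follow the usual Morse--Sard argument. The part of $A$ in a disc of radius $\varrho$ has an image of diameter at most $4\varrho^2$. Hence $h$ maps Lebesgue null sets to null sets.

Let $y$ be a Lebesgue density point of $A$ and let $N\in\mathbb N$. For small $\varrho$, every point of $B(y,\varrho)$ lies within $\varrho/N$ of $A$. So any $y'\in A\cap B(y,\varrho)$ is joined to $y$ by $N$ steps in $A$ of length at most $3\varrho/N$, and $|h(y')-h(y)|\le9\varrho^2/N$. By Vitali's theorem, disjoint discs of this kind inside $B(0,R)$ cover almost all of $A\cap B(0,R)$. The image of this set thus has measure at most $18R^2/N$. As $N$ and $R$ are arbitrary, $h(A)$ is a null set. It is also an interval, and hence a point.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
\begin{proof}
One direction follows from \eqref{eq:chain}. Let $W_1=W_{1,Y}$, and let $S$ be the support of an optimal triple. By Kantorovich--Rubinstein duality, there is a $1$-Lipschitz function $u$ on $\R^{n+d}$ with $u(y,z)-u(y,x)=\|x-z\|$ on $S$. If $(y,x,z)\in S$ and $r=\|x-z\|>0$, then for all $y'$,
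\[
\max\big\{u(y',z)-u(y,z),\ u(y,x)-u(y',x)\big\}\le\sqrt{r^2+\|y-y'\|^2}-r\le\frac{\|y-y'\|^2}{2r}.
\]
Let $E$ be the $\sigma$-compact set of all points $(y,x)$ and $(y,z)$ arising from such triples. On $E$, the partial gradient $\nabla_yu$ vanishes wherever it exists.

The measures $P_{Y,X}$ and $P_{Y,Z}$ agree outside $E$, so $(P_Y\otimes P_Z)(E)=1$ by assumption. By the theorems of Fubini and Rademacher, for $P_Z$-almost every $z$ the function $u(\cdot,z)$ has zero gradient almost everywhere on the given open set. It therefore equals a constant $U(z)$ on the closure $A$ of that set. For two such points $z,z'$ and $(y,x,z)\in S$, the Lipschitz bound $u(y,z')-u(y,x)\le\|z'-x\|$ gives \eqref{eq:U} with $p=1$. Hence $W_{1,Y}=W_{1,0}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:P}}\label{app:P}
\begin{proof}
We use the Hamilton--Jacobi method of \cite{BGL}. We may assume $g\in L^2(m)$. For bounded Lipschitz $\phi$, put $\phi_0=\phi$ and
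\[
\phi_s(y)=\inf_{y'}\Big(\phi(y')+\frac{\|y-y'\|^2}{2s}\Big).
\]
This function is bounded and Lipschitz in $(s,y)$. For every $y$ it satisfies $\partial_s\phi_s+\frac12|\nabla\phi_s|^2\le0$ for almost all $s$ \cite[Section 3]{AGS2}. For $0\le s\le1$ we have $1+sg\ge1-\theta$, and $\int g\d m=0$. With norms in $L^2(m)$, it follows that
\[
\frac{\mathrm d}{\mathrm ds}\int\phi_s(1+sg)\d m\le-\frac{1-\theta}{2}\|\nabla\phi_s\|^2+\sqrt{C_P}\,\|\nabla\phi_s\|\,\|g\|\le\frac{C_P\|g\|^2}{2(1-\theta)}.
\]
Integrate over $s\in[0,1]$ and take the supremum over $\phi$. By Kantorovich duality, the left-hand side becomes $\frac12W_2^2((1+g)m,m)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lc}}\label{app:lc}
\begin{proof}
Let $v_1,\dots,v_N$ be equally spaced unit vectors in $\R^2$, and let $P_Z=\frac12\delta_0+\frac1{2N}\sum_k\delta_{v_k}$. Let $Y\in\R^N$ have independent Gumbel coordinates, and let $I$ be the index of the largest one. Put
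\[
h_k(y)=\min\Big\{1,\big(y_k-\max_{i\ne k}y_i\big)_+\Big\},\qquad h=h_I(Y).
\]
The Gumbel-max formula gives
\[
\E h=N\int_0^1\frac{e^{-s}}{e^{-s}+N-1}\d s\ge1-\frac1e.
\]
Choose $R>0$ with $(R+1)\cos(2\pi/N)\le R$. Set $X=(R+h)v_I$ if $Z\in\{0,v_I\}$, and $X=RZ$ otherwise.

Define $\psi_y(0)=0$ and $\psi_y(v_k)=R+h_k(y)$. Then $\langle X,z\rangle\le\psi_Y(z)$ for every $z$ in the support of $P_Z$, with equality at $z=Z$. Hence
\[
M_Y=\E\psi_Y(Z)=\frac R2+\frac{\E h}{2N}.
\]
The vector $1_{\{Z=0\}}v_I$ also has law $P_Z$, so $M_0\ge(R+\E h)/2$. Thus $J\ge(1-1/N)\E h\ge0.3$.

On the other hand, \eqref{eq:cov} gives
\[
D_1\le\sup\E\big[2\psi_Y(Z')-2\psi_{Y'}(Z')-\|Y-Y'\|^2\big].
\]
The integrand is at most $2$. It can be positive only if $Z'=v_k$, $h_k(Y)>0$ and $\|Y-Y'\|<\sqrt2$ for some $k$. This forces $Y'_k+2>\max_{i\ne k}Y'_i$, an event of probability $e^2/(e^2+N-1)\le e^2/N$. Since $Y'$ and $Z'$ are independent and $P(Z'\ne0)=1/2$, we conclude that $D_1\le e^2/N$.
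\end{proof}

\end{document}
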